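# White Noise Is the Minimax Reference for Schrödinger Bridge Samplers

Claude

*Autonomous unpublished manuscript*

## Abstract

A bridge sampler depends on the covariance of its reference noise. For Gaussian posteriors, the best noise spectrum is proportional to the posterior covariance $P$. On real images white noise does better. We solve the design problem in the worst case over all posteriors with covariance $P$.

Each noise level of a reference has a residual variance and an effective dimension. We prove that the sampling error cannot fall below a constant fraction of the first unless the number of steps reaches the order of the second. This holds with the exact drift, for every Gaussian reference, commuting or not, and on every grid.

Up to logarithmic factors in the step budget $T$, the minimax squared error is therefore the variance of $P$ outside its $T$ leading principal components. White noise attains it for every spectrum. The matched reference makes a constant relative error until $T$ is of the order of the dimension. For power-law spectra the bounds agree up to constants, and they locate the color exponent at which the step count starts to grow with resolution. The same law for colors holds for arbitrary adaptive solvers when the drift has a small constant excess loss.

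## 1 Introduction

Image-to-image bridge models [1] turn an observation $x_1$ into a sample from the posterior $p=\mathrm{Law}(x_0\mid x_1)$ on $\mathbb R^d$. The designer chooses the Gaussian *reference process* that supplies the noise along the way.

Fallah and Yang [2] determined the best choice when $p$ is Gaussian: under a shared schedule, the noise covariance should be proportional to $P=\operatorname{Cov}(p)$. Their experiments on face images gave the opposite ranking, with white noise first. They attributed the reversal to non-Gaussian statistics and named a theory beyond Gaussians as the main open direction.

We keep their sampler and their design input $P$, and assume nothing else about the posterior. A noise level is described by a precision matrix $\Lambda\succeq0$, and the answer is governed by two quantities:

$$
G(\Lambda)=(P^{-1}+\Lambda)^{-1},\qquad N(\Lambda)=\operatorname{tr}\big(\Lambda G(\Lambda)\big).\tag{1}
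$$

The *residual* $\operatorname{tr}G$ is the variance that a linear estimator leaves unresolved. The *effective dimension* $N$ counts the directions that have been resolved.

A non-Gaussian posterior can force the sampler to spend a constant number of steps per resolved direction, however little variance that direction carries. White noise resolves directions in decreasing order of variance. Matched noise resolves all $d$ of them together, so it pays for the finest detail before it gets the coarse structure right.

**Contributions.**

1. **A lower bound for every reference (§3.2).** At each level $\Lambda$ that a reference passes, either $T+\ln d\gtrsim N(\Lambda)$ or the worst-case squared error is $\gtrsim\operatorname{tr}G(\Lambda)$.
2. **The minimax reference (§3.3).** For each fixed color this bound is attained up to logarithms. White noise is optimal among all references in that sense, whereas matched noise needs $\Omega(d)$ steps for every spectrum.
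3. **Independence from the solver (§3.4).** With a drift of small constant excess loss, no adaptive, deterministic or higher-order solver avoids the law.
4. **Resolution thresholds (§4).** For $P_k=k^{-\alpha}$ and noise spectrum $P_k^{\theta}$, the step count is independent of resolution when $\theta<1-1/\alpha$ and polynomial in it when $\theta>1-1/\alpha$. For $1<\alpha<2$, every summable noise spectrum has polynomial cost.

## 2 Related Work

**Reference and schedule design.** Explicit discretization errors for Gaussian data have been used to choose colors and schedules [2, 3, 4]. Matrix-valued schedules for general data have been learned [5] or chosen from upper bounds [6]. Comparing references also requires lower bounds on the error of the output, which are the main subject here.

**Upper bounds for general distributions.** With white noise, a number of steps nearly linear in $d$ suffices [7, 8]. Reeves and Pfister [9] bound the discretization error by information quantities. Wainwright [10] obtains covariance and rate–distortion bounds and allocates steps by a square-root rule. Theorem 2 adapts those arguments, and we claim no new technique for it.

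**Lower bounds.** Jiao, Zhou and Li [11] prove that standard DDPM schedules need $\Omega(\sqrt d)$ steps on a Gaussian. Xun and Price [12] use random codes to prove a bound of nearly $\sqrt d$ queries for inexact scores, also in Wasserstein distance.

The closest works are Wang and Zhang [13] and Chen et al. [14]. They obtain query bounds up to $\Omega(d)$ by mixing codebooks of many sizes and cutting off each codeword's likelihood ratio. We use both devices, and the oracle in Theorem 4 follows [13]. Their bounds concern isotropic noise and adversarial score estimates. Theorem 1 uses the exact drift, covers arbitrary matrix steps, and determines the error as a function of the spectrum. It also uses the smoothing property of lattices [15].

**Function-space diffusion.** Infinite-dimensional diffusion models commonly use trace-class noise, so that noisy states remain in the function space [16, 17, 18]. Corollary 2 shows what this choice can cost in sampling steps.

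## 3 Reference Design Beyond Gaussian Posteriors

### 3.1 What Does a Reference Determine?

Fix $x_1$. Let $A(t)$ be the covariance accumulated by the reference up to time $t$, and put $V=A(1)$. Take a grid $1=t_0>\dots>t_T=0$ with $A(t_i)\succ0$ for $i<T$, and define

$$
\Lambda_i=A(t_i)^{-1}-V^{-1},\qquad \Delta_i=\Lambda_{i+1}-\Lambda_i .
$$

Let $\hat x(y,\Lambda)$ be the mean of the probability measure proportional to $e^{y\cdot x-x^\top\Lambda x/2}p(dx)$. This is the exact drift. The plug-in-mean ancestral sampler of [1, 2] becomes (App. A.2)

$$
y_0=0,\qquad y_{i+1}=y_i+\Delta_i\,\hat x(y_i,\Lambda_i)+\Delta_i^{1/2}\xi_i,\qquad \hat X=\hat x(y_{T-1},\Lambda_{T-1}),\tag{2}
$$

with independent standard Gaussians $\xi_i$. These are the coordinates of stochastic localization [19].

A *$T$-step reference* $\mathcal R$ is thus any sequence $0=\Lambda_0\preceq\dots\preceq\Lambda_{T-1}$. This includes per-mode schedules and non-commuting references. A reference has *color* $V\succ0$ if $\Lambda_i=\lambda_iV^{-1}$, and the scalars $\lambda_i$ are then its *schedule*. White noise is $V=I$ and matched noise is $V=P$.

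We measure squared transport error at the 90% quantile:

$$
\operatorname{err}(p,q)=\inf\big\{D:\ \text{some coupling of }X\sim p,\ \hat X\sim q\text{ has }\Pr(|X-\hat X|^2>D)\le\tfrac1{10}\big\}.
$$

A quantile is appropriate because only second moments are assumed. Since $\operatorname{err}\le10W_2^2$ and $\operatorname{err}\le100W_1^2$, all lower bounds below also hold in Wasserstein distance. For $P\succ0$, the design objective is

$$
\mathcal E(\mathcal R,P)=\sup_{p:\ \operatorname{Cov}(p)=P}\operatorname{err}\big(p,\mathrm{Law}(\hat X)\big).
$$

### 3.2 Steps: A Lower Bound for Every Reference

Call $\Lambda_*\succeq0$ a *checkpoint* of $\mathcal R$ if, for each $i$, either $\Lambda_i\preceq\Lambda_*$ or $\Lambda_i\succeq\Lambda_*$. Every point on the polygonal path through the $\Lambda_i$ is a checkpoint. For color $V$, every $\lambda V^{-1}$ is a checkpoint, whatever the schedule.

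**Theorem 1 (Checkpoint bound).** *There is a universal constant $C$ such that, for every $P\succ0$, every $T$-step reference $\mathcal R$ and every checkpoint $\Lambda_*$,*

$$
N(\Lambda_*)\ge C\,(T+\ln d)\quad\Longrightarrow\quad\mathcal E(\mathcal R,P)\ge\operatorname{tr}G(\Lambda_*)/C .
$$

The proof (App. A.3) uses a posterior with about half its mass on a broad Gaussian and the rest on exponentially many narrow ones. It has three parts.

- Before the checkpoint, a narrow component has appreciable posterior weight at a given step with probability only $O(1/N)$.
- After the checkpoint, all narrow components have exponentially small weight along the sampler's path. This remains true for steps that inject almost no noise.
- The narrow components lie on a randomly shifted lattice. Missing them costs a fixed fraction of $\operatorname{tr}G$, even when the directions that make up $N$ carry almost no variance.

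### 3.3 White Noise Is Minimax

Fix a color $V$ and $\lambda>0$. Let $J\ge0$ be the least integer with $2^{-J}\lambda P\preceq V$, and put

$$
U_V(\lambda)=\Big(\sum_{j=0}^J\sqrt{N(2^{-j}\lambda V^{-1})}\Big)^2\ \le\ (J+1)^2\,N(\lambda V^{-1}).
$$

**Theorem 2 (Achievability).** *There is a schedule for color $V$, depending only on $P,V,\lambda$, with $T\le202\,U_V(\lambda)+2$ and $\mathcal E\le20\operatorname{tr}G(\lambda V^{-1})$.*

Up to logarithms, the worst-case trade-off between steps and error for a color is therefore the curve $\lambda\mapsto(N,\operatorname{tr}G)$. It remains to find the best curve. Let $P_1\ge\dots\ge P_d$ be the eigenvalues of $P$, and let $\tau_r=\sum_{k>r}P_k$.

**Theorem 3 (Minimax reference).** *There is a universal $C$ such that, for every $P\succ0$ and every integer $1\le r<d$:*

*(a) White noise achieves $\mathcal E\le40\,\tau_r$ in at most $Cr\ln^2(2+rP_1/\tau_r)$ steps.*

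*(b) Every reference with $T+\ln d\le r/C$ has $\mathcal E\ge\tau_r/C$.*

*(c) Matched noise, under every schedule with $T+\ln d\le d/C$, has $\mathcal E\ge\operatorname{tr}P/C$.*

By (a) and (b), colors, per-mode schedules and non-commuting covariances can improve on white noise only by logarithmic factors in steps and constant factors in error.

Part (c) should be compared with the Gaussian case. There the matched reference has relative variance deficit about $4/T$ [2], which gives error $O(\operatorname{tr}P/T^2)$ in every dimension. Over all posteriors with the same covariance, it does no better than returning the posterior mean, up to a constant, until $T$ is of order $d$.

Part (c) does not rest on a misleading spectrum. Its hard posterior is a finite Gaussian mixture whose covariance is within constant factors of $P$ in every direction. A further component of vanishing weight only makes the covariance exactly $P$.

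If error is measured in the norm $(x^\top Hx)^{1/2}$, a linear change of variables shows that $V=H^{-1}$ takes the place of white noise. The minimax color is set by the loss, and the spectrum enters only through the schedule.

### 3.4 Model Error: Can Another Solver Do Better?

Fix a color $V$, and let $Y_\lambda\mid X\sim\mathcal N(\lambda V^{-1}X,\lambda V^{-1})$ with $X\sim p$. The *excess loss* of a drift estimate $\tilde x$ is its usual path-space KL cost,

$$
\operatorname{loss}(\tilde x)=\frac12\int_0^\infty\mathbb E\,\big|V^{-1/2}\big(\tilde x(Y_\lambda,\lambda)-\hat x(Y_\lambda,\lambda V^{-1})\big)\big|^2\,d\lambda .
$$

Call $(p,\tilde x)$ *$\ell$-admissible* if $\mathbb E_pXX^\top\preceq P$ and $\operatorname{loss}(\tilde x)\le\ell$. A *solver* is any randomized algorithm that knows $P$ and $V$, evaluates $\tilde x$ at no more than $T$ adaptively chosen pairs $(y,\lambda)$, and returns a point.

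**Theorem 4 (Arbitrary solvers).** *For each $0<\ell\le1/1200$ there is $C_\ell$ such that, for all $P,V,\lambda$:*

*(a) Some solver with $T\le1602\,U_V(\lambda)+1$ has error at most $20\operatorname{tr}G(\lambda V^{-1})$ on every $\ell$-admissible pair.*

*(b) If $T\ge1$ and $N(\lambda V^{-1})\ge C_\ell(T+\ln d)$, every solver has error at least $\operatorname{tr}G(\lambda V^{-1})/C_\ell$ on some $\ell$-admissible pair.*

Here $\ell$ is a fixed constant. When the drift error decays polynomially in $d$, faster solvers exist [13, 14].

## 4 Consequences for Image Spectra

Let $P=\operatorname{diag}(k^{-\alpha})_{k\le d}$ with $\alpha>1$, so that $d$ plays the role of resolution. The colors $V=P^\theta$, $0\le\theta\le1$, form the family tested in [2].

**Corollary 1 (Color exponent).** *With the best schedule of at most $T$ steps, and with constants depending on $\alpha$ and $\theta$:*

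| Color exponent | Worst-case behavior |
|---|---|
| $\theta<\min(1/\alpha,\,1-1/\alpha)$ | $\mathcal E\asymp T^{-(\alpha-1)}$, the minimax rate over all references |
| $1/\alpha<\theta<1-1/\alpha$ | $\mathcal E\asymp T^{-\alpha(1-\theta)}$ |
| $\theta>1-1/\alpha$ | Reaching any fixed, sufficiently small error takes $\Theta(d^{\,1-\alpha(1-\theta)})$ steps |

*In the first two rows, the upper bounds hold for all $T$ and $d$, and the lower bounds hold for $\ln d\le T\le cd$.*

**Corollary 2 (Trace-class noise).** *Let $1<\alpha<2$ and $V=\operatorname{diag}(v_k)_{k\le d}$ for a fixed positive summable sequence $(v_k)$. There is $c>0$ such that, for large $d$, every schedule with $T\le c\,d^{\,2-\alpha}$ has $\mathcal E\ge c$. For $\alpha>2$, the summable color $P^{1/2}$ converges at a rate independent of $d$.*

Corollary 1 says that mild coloring leaves the rate unchanged and that stronger coloring degrades it. The 50-step FID values in [2] have this shape: $3.53,\ 3.58,\ 3.78,\ 4.15,\ 4.71$ for $\theta=0,\frac14,\frac12,\frac34,1$. We ran no new experiments, and a worst-case theorem does not identify the cause of the ranking on a particular dataset.

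## 5 Conclusion

When only the posterior spectrum is known, the worst-case cost of a reference is the number of directions it resolves on the way to a given residual. White noise minimizes this number up to constants, for all spectra at once.

The results have three limits. The hard posterior depends on the reference, so knowledge beyond second moments may still favor another color. Logarithmic gaps remain for general spectra, and the constants are not optimized. Finally, we do not address how the color affects the difficulty of learning the drift.

## Appendix

### A.1 Overview

Write $|x|_B^2=x^\top Bx$, $\|B\|$ for the operator norm, and $\phi$ for the standard Gaussian density. We use the following standard facts.

**(S1) Gaussian channel [20].** Realize $Y_\lambda$ with independent increments given $X$. Its current value is sufficient for $X$ given its past. The function $\operatorname{mmse}(\lambda)=\mathbb E|X-\mathbb E[X\mid Y_\lambda]|_{V^{-1}}^2$ is nonincreasing, and $\frac d{d\lambda}I(X;Y_\lambda)=\frac12\operatorname{mmse}(\lambda)$.

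**(S2) Divergences.** KL obeys the chain rule, and two laws can be coupled so that they differ with probability at most $\sqrt{\mathrm{KL}/2}$.

**(S3) Minkowski–Hlawka [21].** A centered ball of volume below one contains no nonzero point of some lattice of covolume one. A ball of radius $c\sqrt k$ in $\mathbb R^k$ has volume below $(5c)^k$.

**(S4) Poisson summation.** For a lattice $\mathcal L$, $\Omega=2\pi\mathcal L^*$, and $f$ the density of $\mathcal N(z,S)$,
$$\operatorname{covol}(\mathcal L)\sum_{u\in\mathcal L+s}f(u)=\sum_{\omega\in\Omega}e^{-\omega^\top S\omega/2}\cos\big(\omega\cdot(s-z)\big).$$

**(S5) Poisson processes [22].** The sum of a vector-valued $f$ over a Poisson process of intensity $\mu$ has mean $\int f\,d\mu$ and mean squared deviation $\int|f|^2d\mu$.

**(S6) Gaussian inequalities [23].** Under a Gaussian with covariance $\preceq I$, $\operatorname{Var}f\le\mathbb E|\nabla f|^2$. If $f$ is $c$-Lipschitz, then $\mathbb Ee^{f}\le e^{\mathbb Ef+c^2/2}$.

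### A.2 Proofs for Section 3.1 (The Sampler)

Put $A_i=A(t_i)$ and $y_i=A_i^{-1}x_{t_i}-V^{-1}x_1$. Given both endpoints, $x_{t_i}$ is Gaussian with mean $x_0+A_iV^{-1}(x_1-x_0)$ and covariance $A_i-A_iV^{-1}A_i$. Hence $y_i\mid x_0\sim\mathcal N(\Lambda_ix_0,\Lambda_i)$, and the Bayes predictor is $\hat x(y_i,\Lambda_i)$.

The ancestral step has mean $\hat x+A_{i+1}A_i^{-1}(x_{t_i}-\hat x)$ and covariance $A_{i+1}-A_{i+1}A_i^{-1}A_{i+1}$ [2, Lemma 2]. Multiplying by $A_{i+1}^{-1}$ gives (2). The last step has $A_T=0$ and returns $\hat x$. Conversely, any increasing sequence arises from $A_i=(\Lambda_i+V^{-1})^{-1}$.

### A.3 Proofs for Section 3.2 (Checkpoint Bound)

#### A.3.1 Normalization

Put $\Gamma=G(\Lambda_*)/16$. The sampler (2) is equivariant under linear changes of variables. Rotate so that $\Gamma=\operatorname{diag}(\gamma_1\ge\dots\ge\gamma_d)$, and then replace $x$ by $\Gamma^{-1/2}x$. Distance is now $|\cdot|_\Gamma$, and the transformed checkpoint satisfies

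$$
\Lambda_*\preceq I/16,\qquad n:=\operatorname{tr}\Lambda_*\ge C(T+\ln d)/16 .
$$

Fix a small universal $a>0$ as in Lemma 1, and set

$$
c_0=\frac a{1000},\quad\varepsilon=\frac{c_0}{1000},\quad\sigma=\frac{c_0}{80},\quad\varrho=\sqrt{1-\sigma^2},\quad\eta=10^{-8},\quad K=\frac n{240},\quad R=\frac{c_0}2\sqrt{\operatorname{tr}\Gamma}.
$$

The notation $o(\cdot)$ refers to $C\to\infty$ with $a,\eta$ fixed, uniformly in everything else. In particular, $1/n$, $T/n$ and $d^2e^{-K}$ are $o(1)$.

#### A.3.2 The hard posterior

**Lemma 1 (A sparse lattice that smooths well).** *For all sufficiently small $a$, independently of $d$ and $\Gamma$, there is a lattice $\mathcal L\subset\mathbb R^d$ with the following properties.*

*(i) With $\Omega=2\pi\mathcal L^*$, $\ \sum_{\omega\in\Omega\setminus0}(1+|\omega|_1)^2e^{-|\omega|^2/4}\le\varepsilon$.*

*(ii) Let $s$ be uniform modulo $\mathcal L$, and let $\mathcal S=\varrho(\mathcal L+s)$. For each fixed $x$, $\Pr(\operatorname{dist}_\Gamma(x,\mathcal S)<R)\le0.02$.*

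*Proof.* Split the coordinates into consecutive blocks of sizes $1,2,4,\dots$, the last possibly incomplete. Each size occurs at most twice. On a block of size $k$, (S3) gives a lattice of covolume $(5/a)^k$ whose nonzero vectors have length at least $\sqrt k/a$. Let $\Omega$ be the direct sum of these lattices, and let $\mathcal L=2\pi\Omega^*$.

(i) Block by block, $|\omega|_1\le a|\omega|^2$. For $a\le1/16$, each summand is therefore at most $e^{-|\omega|^2/8}$. By volume packing, a block lattice has at most $(2l+3)^k$ points of length below $(l+1)\sqrt k/a$. Its nonzero points thus contribute at most $q^k$, where
$$q=\sum_{l\ge1}(2l+3)e^{-l^2/(8a^2)}.$$
The full sum is at most $\exp(2q/(1-q))-1$, which is below $10^{-6}a$ for small $a$.

(ii) A block of $\mathcal L$ has covolume at least $a^k$. The corresponding block of $x/\varrho$ is within $c_0\sqrt k$ of the shifted lattice with probability at most $(5c_0/a)^k=200^{-k}$. These probabilities sum to less than $0.02$. Outside these events,
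$$\operatorname{dist}_\Gamma(x,\mathcal S)^2\ge\varrho^2c_0^2\sum_{\text{blocks}}(\text{block size})\cdot\min_{\text{block}}\gamma .$$
The first term of the sum is $\gamma_1$. Each term is also at least half the total of $\gamma$ over the next block. The sum is therefore at least $\max\{\gamma_1,(\operatorname{tr}\Gamma-\gamma_1)/2\}\ge\operatorname{tr}\Gamma/3$. Finally, $\varrho^2\ge3/4$. ∎

For a density $f$, define the discrete measure $f_s=\operatorname{covol}(\mathcal L)\sum_{u\in\mathcal L+s}f(u)\delta_u$. Its average over $s$ is $f(u)\,du$.

If $f=\mathcal N(z,S)$ with $S\succeq I/2$, then (S4) and Lemma 1 give $f_s(\mathbb R^d)=1+\chi(z)$, where

$$
|\chi|\le\varepsilon,\qquad\|\nabla^2\chi\|\le\varepsilon,\qquad|\partial_k\chi|\le\varepsilon_k:=\sum_{\omega\in\Omega}|\omega_k|e^{-|\omega|^2/4},\qquad\sum_k\varepsilon_k\le\varepsilon .
$$

Differentiating in $z$ yields

$$
\int S^{-1}(u-z)\,df_s=\nabla\chi,\qquad\int S^{-1}(u-z)(u-z)^\top S^{-1}df_s=(1+\chi)S^{-1}+\nabla^2\chi.\tag{3}
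$$

Given $s$, let the *code* $\mathcal C$ be a Poisson process of pairs $(u,w)$ with intensity

$$
\phi_s(du)\,\frac{dw}{Kw^2},\qquad e^{-2K}\le w\le e^{-K}.
$$

The intensity in $w$ has mass at most $e^{2K}$ and first moment one. With $W=\sum_{\mathcal C}w$, define

$$
p=\frac1{1+W}\Big(\mathcal N(0,I)+\sum_{\mathcal C}w\,\mathcal N(\varrho u,\sigma^2I)\Big).\tag{4}
$$

**Lemma 2 (Good codes).** *With probability $1-o(1)$ over $(s,\mathcal C)$, we have $\frac12\le W\le2$, $\ \mathbb E_pXX^\top\preceq6I$, and $p\{\operatorname{dist}_\Gamma(\cdot,\mathcal S)\le R/4\}\ge0.33$.*

*Proof.* Given $s$, the mean of $W$ is within $\varepsilon$ of one, and by (3) the mean of $\sum wuu^\top$ is $\preceq2I$. By (S5), their mean squared deviations, averaged over $s$, are at most $e^{-K}$ and $3d^2e^{-K}$, the latter in Frobenius norm.

With probability $1-o(1)$ we thus have $W\in[\frac12,2]$ and $\sum wuu^\top\preceq3I$. This gives the moment bound. The narrow components then have total mass at least $1/3$, and $\Pr(\sigma|\xi|_\Gamma>R/4)\le64\sigma^2/c_0^2=0.01$. ∎

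#### A.3.3 The sampler as a perturbed Gaussian chain

At a level $\Lambda$, put
$$M=(I+\Lambda)^{-1},\qquad Z=I-M,\qquad S=I-\varrho^2Z\succeq\sigma^2I,\qquad m=My.$$
Under the prior $\mathcal N(0,I)$, the law of $x$ given $y$ is $\mathcal N(m,M)$. Let $\nu$ be the density of $\mathcal N(\varrho m,S)$, and define

$$
L(u)=\nu(u)/\phi(u),\qquad\zeta(u)=\nabla_m\ln L(u)=\varrho S^{-1}(u-\varrho m).
$$

The density ratio $\mathcal N(x;\varrho u,\sigma^2I)/\phi(x)$ is symmetric in $(x,u)$, so its mean under $x\sim\mathcal N(m,M)$ is $L(u)$. Gaussian integration by parts then gives the exact drift of (4):

$$
\hat x=m+Mb(m),\qquad b=\nabla_m\ln F=\frac1F\sum_{\mathcal C}wL(u)\zeta(u),\qquad F=1+\sum_{\mathcal C}wL(u).\tag{5}
$$

Use the subscript $i$ at level $\Lambda_i$, set $M_T=0$ and $Z_T=I$, and let $D_i=M_i-M_{i+1}\succeq0$. Then (2) reads

$$
m_0=0,\qquad m_{i+1}=m_i+D_ib_i(m_i)+M_{i+1}\Delta_i^{1/2}\xi_i,\qquad\hat X=m_T,\tag{6}
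$$

with no noise in the last step. The noise covariance of step $i$ is $Q_i=D_i-D_iM_i^{-1}D_i$.

The *null chain* $m_i^0$ is (6) with $b\equiv0$. It is independent of $(s,\mathcal C)$, and $m_i^0\sim\mathcal N(0,\Sigma_i)$ with $\Sigma_i=\sum_{j<i}Q_j\preceq Z_i$.

Let $t\in\{1,\dots,T\}$ be the number of levels with $\Lambda_i\preceq\Lambda_*$. These are the levels $i<t$. For them, $Z_i\preceq I/16$ and $\operatorname{tr}Z_i\le n$.

A large step can raise $\operatorname{tr}Z_i$ while injecting little noise. We therefore measure progress by
$$h_i=\operatorname{tr}\Sigma_i+\operatorname{tr}Z_i^2 .$$

**Lemma 3 (Progress).** *The sequence $h_i$ is nondecreasing, $\operatorname{tr}D_i\le4h_{i+1}$ for all $i$, and $h_t\ge n/3$.*

*Proof.* Since $\operatorname{tr}(Z_iD_i)\ge0$, we have $h_{i+1}-h_i\ge\operatorname{tr}Q_i+\operatorname{tr}D_i^2$.

Let $\Pi$ be the spectral projection of $M_i$ onto its eigenvalues below $1/2$. Then $\operatorname{rank}\Pi\le4\operatorname{tr}Z_i^2\le 4h_i$ and $M_i^{-1}\preceq2I+\Pi M_i^{-1}$. The matrix $D_i\Pi M_i^{-1}D_i$ has rank at most $\operatorname{rank}\Pi$ and is $\preceq D_iM_i^{-1}D_i\preceq D_i\preceq I$. Hence

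$$
\operatorname{tr}D_i=\operatorname{tr}Q_i+\operatorname{tr}(D_iM_i^{-1}D_i)\le2(h_{i+1}-h_i)+\operatorname{rank}\Pi\le4h_{i+1}.
$$

For $i<t$ we have $\Pi=0$, so summing gives $\operatorname{tr}Z_t\le2h_t$. Also $Z_t\succeq I-(I+\Lambda_*)^{-1}\succeq\frac{16}{17}\Lambda_*$. ∎

#### A.3.4 Before the checkpoint

Call a codeword *heavy* at $(m,\Lambda)$ if $wL(u)>\eta$, and *light* otherwise. Put $H=\sum_{\text{light}}wL(u)\zeta(u)$.

**Lemma 4 (Light codewords give little drift).** *At any fixed $(m,\Lambda)$, a heavy codeword exists with probability at most $1/(K\eta)$. If $\Lambda\preceq\Lambda_*$, then for every $B\succeq0$,*

$$
\mathbb E|H|_B^2\le\frac{2\eta}K\operatorname{tr}B+2\varepsilon\sum_k\varepsilon_kB_{kk}+\frac{4\|B\|\,(|m|^2+n)}{K^2}.\tag{7}
$$

*Proof.* The expected number of heavy codewords is at most $\int\frac{L}{K\eta}\phi\,du=\frac1{K\eta}$.

Now let $\Lambda\preceq\Lambda_*$. Then $S\succeq\frac{15}{16}I$, and (3) gives $\int\zeta\zeta^\top d\nu_s\preceq2I$. By (S5), the mean squared $B$-deviation of $H$ given $s$ is at most
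$$\frac\eta K\int|\zeta|_B^2\,d\nu_s\le\frac{2\eta}K\operatorname{tr}B.$$

The conditional mean is $\int g\zeta\,d\nu_s$, where
$$g(u)=K^{-1}\operatorname{Leb}\{l\in[-2K,-K]:\ l\le\ln\eta-\ln L(u)\}\in[0,1].$$
Split $g$ into the constant $g_0=\int g\nu\,du$ and the remainder. For the constant, (3) gives

$$
\Big|g_0\int\zeta\,d\nu_s\Big|_B^2\le\Big(\sum_k\varepsilon_k\sqrt{B_{kk}}\Big)^2\le\varepsilon\sum_k\varepsilon_kB_{kk}.
$$

For the remainder, Cauchy–Schwarz against each unit vector gives $|\int(g-g_0)\zeta\,d\nu_s|^2\le2\int(g-g_0)^2d\nu_s$. The average of the right side over $s$ is $2\operatorname{Var}_\nu g$.

The function $g$ is $K^{-1}$-Lipschitz in $\ln L$, and $\nabla_u\ln L=\varrho m+(I-S^{-1})(u-\varrho m)$. By (S6),

$$
K^2\operatorname{Var}_\nu g\le|m|^2+\operatorname{tr}(Z^2S^{-1})\le|m|^2+n .
$$

Combining the two parts with $|x+x'|_B^2\le2|x|_B^2+2|x'|_B^2$ proves (7). ∎

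#### A.3.5 After the checkpoint

The affinity of the Gaussians $\phi$ and $\nu$ is

$$
\int\sqrt L\,\phi\,du=\prod_k\Big(1-\frac{(1-s_k)^2}{(1+s_k)^2}\Big)^{1/4}e^{-\varrho^2m^\top(I+S)^{-1}m/4}\le e^{-\varrho^4\operatorname{tr}Z^2/16-\varrho^2|m|^2/8},
$$

where $s_k\le1$ are the eigenvalues of $S$. If $m\sim\mathcal N(0,\Sigma)$ with $\Sigma\preceq I$, then $\mathbb Ee^{-\varrho^2|m|^2/8}=\det(I+\varrho^2\Sigma/4)^{-1/2}\le e^{-\varrho^2\operatorname{tr}\Sigma/10}$. Since $\varrho^4\ge0.8$,

$$
\mathbb E_m\int\sqrt L\,\phi\,du\le e^{-(\operatorname{tr}\Sigma+\operatorname{tr}Z^2)/20}.\tag{8}
$$

The next lemma controls the drift on a whole neighborhood of the null state. It can therefore be applied to perturbations that depend on the code. Put $\kappa=10^{-6}\sigma^2$.

**Lemma 5 (A missed code stays negligible).** *Let $t\le i<T$ and $h=h_i$. Fix matrices $0\preceq B\preceq I$ and $B'\succeq0$ with $\operatorname{tr}B\le8h$. For large $C$, with probability at least $1-e^{-h/200}$,*

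$$
|b_i(m_i^0+e)|_{B'}\le e^{-h/100}\sqrt{\operatorname{tr}B'}
$$

*holds simultaneously for all vectors $e$ satisfying $|e\cdot x|\le\sqrt{\kappa h}\,|x|_B$ for every $x$.*

*Proof.* Evaluate $L,\zeta,\nu$ at $m_i^0$, and put $\beta=\sqrt{\kappa h}$. By (8), both $\mathbb E\,\phi\{L>1\}$ and $\mathbb E\,\nu\{L\le1\}$ are at most $e^{-h/20}$. Since $h\ge n/3$, every codeword has $L(u)\le1$, except with probability $e^{2K-h/20}\le e^{-h/40}$.

The function $\ln L$ is concave in $m$. Moving $m$ by $e$ therefore multiplies $L(u)$ by at most $\exp(\beta|\zeta(u)|_B)$. It moves $\zeta(u)$ by at most $\beta/\sigma^2$, because $|e|\le\beta$. As $F\ge1$, on the event above every permitted $e$ satisfies

$$
|b_i(m_i^0+e)|_{B'}\le\Psi:=\sum_{\mathcal C}wL(u)\mathbf 1_{\{L(u)\le1\}}\,e^{\beta|\zeta(u)|_B}\Big(|\zeta(u)|_{B'}+\frac{\beta\sqrt{\operatorname{tr}B'}}{\sigma^2}\Big).
$$

By (S5), $\mathbb E\Psi$ is an integral against $\nu$. Under $\nu$, the vector $\zeta$ is a centered Gaussian with covariance $\preceq\sigma^{-2}I$. By (S6), the $L^4(\nu)$ norm of $e^{\beta|\zeta|_B}$ is at most
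$$\exp\big(\beta\sqrt{8h}/\sigma+2\beta^2/\sigma^2\big)\le e^{h/200}.$$
The $L^4(\nu)$ norm of the last factor in $\Psi$ is at most $2\sigma^{-1}\sqrt{h\operatorname{tr}B'}$. Hölder's inequality with exponents $(2,4,4)$ gives

$$
\mathbb E\Psi\le e^{-h/40}\,e^{h/200}\,2\sigma^{-1}\sqrt{h\operatorname{tr}B'} .
$$

By Markov's inequality, the total failure probability is at most $e^{-h/40}+2\sigma^{-1}\sqrt h\,e^{-h/100}\le e^{-h/200}$. ∎

#### A.3.6 Proof of Theorem 1

All probabilities include the randomness of $(s,\mathcal C)$ until a code is fixed in Step 4.

**Step 1 (up to the checkpoint).** Let the *truncated chain* be (6) with only the light codewords kept in (5). Its perturbation $\tilde b$ satisfies $|\tilde b|_B\le|H|_B$.

For $i\le t-2$ we have $\Delta_i\preceq I$, and hence
$$D_i=M_i\Delta_i^{1/2}\big(I+\Delta_i^{1/2}M_i\Delta_i^{1/2}\big)^{-1}\Delta_i^{1/2}M_i\succeq\tfrac12M_i\Delta_iM_i .$$
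Apply the chain rule through time $t-1$, with expectations along the null chain. Using (7), $\mathbb E|m_i^0|^2\le n$ and $\sum_{i\le t-2}D_i=Z_{t-1}$,

$$
\mathrm{KL}(\text{null}\,\|\,\text{truncated})=\frac12\sum_{i\le t-2}\mathbb E|\tilde b_i|^2_{M_i\Delta_iM_i}\le\sum_{i\le t-2}\mathbb E|H_i|_{D_i}^2\le\frac{2\eta n}K+2\varepsilon^2+\frac{8Tn}{K^2}\le10^{-5}.
$$

The null chain meets a heavy codeword with probability at most $T/(K\eta)=o(1)$. The true and truncated chains coincide until one is met. By (S2), the true and null chains can be coupled, with the same $(s,\mathcal C)$, to agree through time $t-1$ with probability at least $0.99$.

At a cost of $0.01$ in probability, we may therefore study the chain that is null through time $t-1$ and follows (6) afterwards. Driving it by the same noise as the null chain gives

$$
m_i=m_i^0+e_i,\qquad e_i=\sum_{j=t-1}^{i-1}D_jb_j,\qquad b_j:=b_j(m_j).
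$$

**Step 2 (the crossing step).** Put $D=D_{t-1}$. With probability $1-o(1)$, no codeword is heavy at $m_{t-1}^0$. In that case $|b_{t-1}|_B\le|H_{t-1}|_B$ for all $B\succeq0$. By (7) and Lemma 3,

$$
\mathbb E|H_{t-1}|_D^2=o(h_t),\qquad\mathbb E|H_{t-1}|_{D\Gamma D}^2\le(2\varepsilon^2+o(1))\operatorname{tr}\Gamma .
$$

By Markov's inequality, with probability at least $0.99$,

$$
|b_{t-1}|_D^2\le\kappa h_t/2,\qquad|Db_{t-1}|_\Gamma\le R/8.\tag{9}
$$

**Step 3 (all later steps).** For $t\le i<T$, set $B_i=D_{t-1}+\frac1T\sum_{j=t}^{i-1}D_j\preceq I$. Lemma 3 gives $\operatorname{tr}B_i\le8h_i$. Apply Lemma 5 with $B=B_i$, once with $B'=D_i$ and once with $B'=D_i\Gamma D_i$. All these conclusions hold except with probability $2Te^{-n/600}=o(1)$.

Assume them and (9). We show by induction that each $e_i$ is a permitted perturbation in Lemma 5. By Cauchy–Schwarz,

$$
|e_i\cdot x|^2\le\Big(|b_{t-1}|_{D_{t-1}}^2+T\sum_{j=t}^{i-1}|b_j|_{D_j}^2\Big)|x|_{B_i}^2 .
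$$

The induction hypothesis gives $|b_j|_{D_j}^2\le e^{-h_j/50}\operatorname{tr}D_j\le4e^{-n/150}h_i$ for $t\le j<i$. The bracket is therefore at most $(\kappa/2+4T^2e^{-n/150})h_i\le\kappa h_i$, which completes the induction.

The second choice of $B'$ now gives

$$
|e_T|_\Gamma\le R/8+Te^{-n/300}\sqrt{\operatorname{tr}\Gamma}\le R/4 .
$$

**Step 4 (the output misses the lattice).** The point $m_T^0$ is independent of $s$. By Lemma 1(ii) and Steps 1–3,
$$\Pr\big(\operatorname{dist}_\Gamma(\hat X,\mathcal S)<3R/4\big)\le0.05 .$$
Hence some $(s,\mathcal C)$ satisfies the conclusions of Lemma 2 and makes this probability at most $0.1$ conditionally. Fix it.

**Step 5 (covariance exactly $P$).** In the original coordinates, $\operatorname{Cov}p\preceq6\Gamma\prec P$. Let $\mu$ be the mean of $p$. For $0<\delta<1$, the law

$$
p_\delta=(1-\delta)p+\delta\,\mathcal N\big(\mu,\ \delta^{-1}(P-(1-\delta)\operatorname{Cov}p)\big)
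$$

has covariance $P$. The state $y_i$ always lies in the range of $\Lambda_i$. On that range, the tilt $e^{y\cdot x-x^\top\Lambda_ix/2}$ is bounded in $x$, locally uniformly in $y$. The added component thus contributes $O(\delta)$ to the normalizer and $O(\sqrt\delta)$ to the tilted first moment. As $\delta\to0$, the drifts converge locally uniformly, and the outputs converge almost surely under common noise.

For small $\delta$, the output for $p_\delta$ is farther than $0.7R$ from $\mathcal S$ with probability at least $0.89$. A draw from $p_\delta$ is within $R/4$ of $\mathcal S$ with probability at least $0.32$. Under any coupling, the two are more than $0.45R$ apart with probability at least $0.21$. Therefore

$$
\mathcal E(\mathcal R,P)\ge R^2/5=c_0^2\operatorname{tr}G(\Lambda_*)/320 .
$$

Enlarging $C$ completes the proof. ∎

### A.4 Proofs for Section 3.3 (Minimax Reference)

**Proof of Theorem 2.** We compare (2) with the observation process $Y_\lambda$. Consider a step from $\lambda'$ to $\lambda'+\delta$ that uses a drift $f(Y_{\lambda'})$. Its KL cost, from the true increment to the sampler's Gaussian increment, is
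$$\tfrac\delta2\,\mathbb E|X-f|_{V^{-1}}^2-\big(I(X;Y_{\lambda'+\delta})-I(X;Y_{\lambda'})\big).$$
By (S1), this is at most

$$
\tfrac\delta2\big(\operatorname{mmse}(\lambda')-\operatorname{mmse}(\lambda'+\delta)\big)+\tfrac\delta2\,\mathbb E|f-\hat x|_{V^{-1}}^2.\tag{10}
$$

The best affine estimator has error covariance $G$, so $\lambda'\operatorname{mmse}(\lambda')\le N(\lambda'V^{-1})$.

Put $N_j=N(2^{-j}\lambda V^{-1})$ and $U=U_V(\lambda)$. Partition $[0,\lambda]$ into $I_j=[2^{-j-1}\lambda,2^{-j}\lambda]$ for $j<J$ and $I_J=[0,2^{-J}\lambda]$. For every $j$,
$$|I_j|\operatorname{mmse}(\min I_j)\le2N_j .$$
For $j=J$, this uses $2^{-J}\lambda P\preceq V$.

Cut $I_j$ into $T_j=\lceil200\sqrt{UN_j}\rceil$ equal steps. With the exact drift, (10) telescopes within each $I_j$, and the total KL is at most $\sum_jN_j/T_j\le1/200$.

By (S2), the output can be coupled to equal $\mathbb E[X\mid Y_\lambda]$ except with probability $1/20$. By Markov's inequality, $|X-\mathbb E[X\mid Y_\lambda]|^2\le20\operatorname{tr}G(\lambda V^{-1})$ except with probability $1/20$. This proves the error bound.

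Finally, $N_j\ge1/2$ for $j<J$, so $J\le2U$. Thus $T=1+\sum_jT_j\le202U+2$. ∎

**Proof of Theorem 3.** (a) Take $V=I$ and $\lambda=r/\tau_r$. Then
$$N(\lambda I)\le r+\lambda\tau_r=2r,\qquad\operatorname{tr}G(\lambda I)\le r/\lambda+\tau_r=2\tau_r,$$
and $J+1=O(\ln(2+rP_1/\tau_r))$. Apply Theorem 2.

(b) Join the $\Lambda_i$ by segments and continue along $\Lambda_{T-1}+\lambda I$, $\lambda\geq 0$. Along this path $N$ is continuous, starts at $0$ and tends to $d$. Choose a checkpoint with $N(\Lambda_*)=r$.

The matrix $E=I-P^{-1/2}G(\Lambda_*)P^{-1/2}$ satisfies $0\preceq E\preceq I$ and $\operatorname{tr}E=r$. In the eigenbasis of $P$, its diagonal entries lie in $[0,1]$ and sum to $r$. Hence $\operatorname{tr}(PE)\le P_1+\dots+P_r$, and
$$\operatorname{tr}G(\Lambda_*)=\operatorname{tr}P-\operatorname{tr}(PE)\ge\tau_r .$$
Apply Theorem 1.

(c) The matrix $\Lambda_*=P^{-1}$ is a checkpoint of every matched schedule, with $N=d/2$ and $G=P/2$. Apply Theorem 1. Here $\Gamma=P/32$, and by Lemma 2 the mixture (4) has covariance between $\Gamma/3$ and $6\Gamma$. ∎

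### A.5 Proofs for Section 3.4 (Arbitrary Solvers)

**Proof of Theorem 4(a).** Use the intervals of App. A.4, now cut into $T_j=\lceil1600\sqrt{UN_j}\rceil$ equal cells. Each cell is at most twice as long as its left neighbor. Draw one uniform level in each cell. Step from $0$ to the first level with drift zero. Then step through the remaining levels, and on to $\lambda$, with drift $\tilde x$. This takes at most $1602U+1$ evaluations.

The first step costs at most $N_J/T_J$ in KL. Each later step is at most three times as long as the cell in which it starts. By (10), the total KL, averaged over the levels, is at most
$$4\sum_jN_j/T_j+3\ell\le1/200 .$$

Return $Gy$, where $G=G(\lambda V^{-1})$ and $y$ is the final state. Since $\mathbb EXX^\top\preceq P$, we have $\mathbb E|X-GY_\lambda|^2\le\operatorname{tr}G$. The argument ends as in Theorem 2. ∎

**Proof of Theorem 4(b).** Write $\lambda_*$ for the given level. Use the coordinates and the posterior (4) of App. A.3 with $\Lambda_*=\lambda_*V^{-1}$, taking $a$ and $\eta$ small in terms of $\ell$. Let $\tilde x$ equal the exact drift wherever a heavy codeword exists, and the Gaussian drift $m$ elsewhere.

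*The loss is small.* Put $\dot Z=dZ/d\lambda=MV^{-1}M$. Under the prior $\mathcal N(0,I)$ we have $m\sim\mathcal N(0,Z)$. Relative to this law, the law of $m$ under $p$ has density $F/(1+W)\le F$. Where no codeword is heavy, $b=H/F$. Therefore

$$
2\,\mathbb E\operatorname{loss}(\tilde x)\le\int_0^\infty\mathbb E\big[\,|H|_{\dot Z}^2/F\,\big]\,d\lambda,
$$

where $m\sim\mathcal N(0,Z)$ is independent of the code. By (7), the integral over $\lambda\le\lambda_*$ is at most $480\eta+2\varepsilon^2+o(1)$.

For $\lambda>\lambda_*$, Cauchy–Schwarz gives $|H|_{\dot Z}^2/F\le\sum_{\text{light}}wL|\zeta|_{\dot Z}^2$. Light codewords have $L\le e^{2K}$, and $\operatorname{tr}Z\ge n/2$. By (8),
$$\mathbb E\,\nu\{L\le e^{2K}\}\le e^{K-\operatorname{tr}Z/20}\le e^{-\operatorname{tr}Z/40}.$$
By (S5) and Cauchy–Schwarz, the integrand is at most $2\sigma^{-2}e^{-\operatorname{tr}Z/80}\operatorname{tr}\dot Z$. Its integral over $\lambda>\lambda_*$ is $o(1)$.

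For small $a,\eta$ and large $C_\ell$, we thus have $\operatorname{loss}(\tilde x)\le\ell$ with probability at least $0.99$.

*The solver misses the code.* Run the solver on the Gaussian drift. Its queries and its output are then independent of $(s,\mathcal C)$. By Lemma 4, the run on $\tilde x$ is identical except with probability $T/(K\eta)=o(1)$. By Lemma 1(ii), its output is at distance less than $R$ from $\mathcal S$ with probability at most $0.03$.

Some code therefore satisfies Lemma 2, has loss at most $\ell$, and makes this last probability at most $0.1$. Under every coupling, target and output are then at least $3R/4$ apart with probability at least $0.23$. ∎

### A.6 Proofs for Section 4 (Image Spectra)

**Proof of Corollary 1.** Put $\beta=\alpha(1-\theta)$. For $\Lambda=\lambda V^{-1}$,

$$
N=\sum_{k\le d}\frac{\lambda k^{-\beta}}{1+\lambda k^{-\beta}},\qquad\operatorname{tr}G=\sum_{k\le d}\frac1{k^\alpha+\lambda k^{\alpha\theta}} .
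$$

Suppose $\beta>1$ and $\alpha\theta\ne1$. Take $\lambda=r^\beta$ with $r\ge1$. Then $N_j\lesssim2^{-j/\beta}r$ for $j\le J$, so $U_V(\lambda)\lesssim r$. Also

$$
\operatorname{tr}G\le r^{-\beta}\sum_{k\le r}k^{-\alpha\theta}+\sum_{k>r}k^{-\alpha}\asymp r^{-\min(\alpha-1,\beta)} .
$$

Theorem 2 gives the upper bounds. Bounded $T$ is covered by the one-step sampler, whose error is at most $10\operatorname{tr}P$.

For integer $r\le d$, the terms $k\le r$ give $N\ge r/2$ and $\operatorname{tr}G\gtrsim r^{-\min(\alpha-1,\beta)}$. Theorem 1 with $r=\lceil2C(T+\ln d)\rceil$ gives the lower bounds. The rate $T^{-(\alpha-1)}$ is minimax by Theorem 3(b), since $\tau_r\asymp r^{1-\alpha}$ for $r\le d/2$.

Suppose $\beta<1$. At $\lambda=1$ we have $N\gtrsim d^{1-\beta}$ and $G\succeq P/2$, so Theorem 1 gives necessity. As $\lambda\to\infty$, $\operatorname{tr}G\to0$ uniformly in $d$. For each fixed $\lambda$, $U_V(\lambda)=O(d^{1-\beta})$. Theorem 2 gives sufficiency. ∎

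**Proof of Corollary 2.** Take $\lambda=v_1$, so that $\operatorname{tr}G\ge G_{11}=1/2$. By Cauchy–Schwarz,

$$
N=\sum_{k\le d}\frac{\lambda P_k}{v_k+\lambda P_k}\ge\frac{\lambda\big(\sum_{k\le d}\sqrt{P_k}\big)^2}{\sum_{k\le d}(v_k+\lambda P_k)}\gtrsim d^{\,2-\alpha}.
$$

Apply Theorem 1. For $\alpha>2$, the exponent $\theta=1/2$ lies in the second row of Corollary 1. ∎
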